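# Integrated conditional marginal expected shortfall: functional limits and the minimax exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goegebeur et al. (2021) estimated the conditional marginal expected shortfall $\theta_p(x)$ at a fixed value of a $d$-dimensional covariate, and asked whether a limit theorem with varying $x$ is possible. We answer this question for the integrals of $\ln\theta_p$ over rectangles. The responses are positive, conditionally of Pareto type and conditionally asymptotically dependent, with second order exponent $\rho$, and the first response has extreme value index bounded below $1/2$. The covariate density and the first order tail parameters are $\eta$-Hölder. The level $p$ lies between an arbitrary negative power of $n$ and $n^{-1/(2\rho+1)}$. We show that the minimax exponent $r$ is given by
$$\frac1r=\max\Big\{2+\frac1\rho,\ 1+\frac1{2\rho}+\frac d{4\eta}\Big\}.$$
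Thus the rate of the problem without covariates is kept if $d/\eta<4+2/\rho$, and lost if $d/\eta>4+2/\rho$. In every dimension, for $k=n^\alpha$ with $\alpha<2r$ and for $p=k/n$ or $p=o(k/n)$, our estimator converges to a Gaussian sheet at rate $\sqrt k$, divided by the usual logarithm under extrapolation. This yields simultaneous confidence bands. The estimator uses several thresholds. If $d>4\eta$, no estimator that sees only the responses beyond the level $k/n$ can reach this rate.

## 1 Introduction

The marginal expected shortfall is the mean of a loss $Y^{(1)}$ when a related loss $Y^{(2)}$ is extreme. It was proposed by Acharya et al. (2017) as a measure of systemic risk, and its extreme value theory is due to Cai et al. (2015). Goegebeur et al. (2021) added a random covariate $X\in\mathbb R^d$ and studied
$$\theta_p(x)=\mathbb E\big[Y^{(1)}\,\big|\,\overline F_2(Y^{(2)}|x)\le p,\ X=x\big],$$
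where $\overline F_j(\cdot|x)$ is the conditional survival function of $Y^{(j)}$. They proved that a kernel estimator of $\theta_{k/n}(x_0)$ with bandwidth $h$ is asymptotically normal at rate $\sqrt{kh^d}$. Extrapolation was treated in Goegebeur et al. (2023).

A statement at one point $x_0$ does not tell whether the risk changes over time, or whether it is higher in one region than in another. Goegebeur et al. (2021) therefore asked for convergence as a process in the covariate, and they listed the curse of dimensionality as a second obstacle. Kernel estimates at different points eventually use disjoint data, so one expects their error to behave like white noise; see Stupfler (2016) for density estimators. For this reason we study the integrated process
$$I_p(x)=\int_{[0,x]}\ln\theta_p(x')\,dx',\qquad x\in[0,1]^d .$$
It determines the geometric mean of $\theta_p$ over every rectangle. We make no claim about the process without integration.

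Our results hold under the assumptions of Section 2, with Hölder exponent $\eta$ and second order exponent $\rho$. Put
$$\frac1{r_0}=2+\frac1\rho,\qquad \frac1{r_1}=1+\frac1{2\rho}+\frac d{4\eta},\qquad r=r_0\wedge r_1 .$$
Here $n^{-r_0}$ is the optimal rate for tail parameters without covariates (Hall and Welsh 1984; Drees and Huang 1998). We prove three things.

- For $k=n^\alpha$ with $\alpha<2r$, there is a functional central limit theorem for $I_p$ in every dimension, with no factor $h^d$ in the rate.
- The exponent $r$ cannot be improved by any estimator.
- If $d>4\eta$, responses that are not extreme at the level $k/n$ are indispensable for this rate.

The closest earlier results concern a time covariate. De Haan and Zhou (2021) obtained a functional limit theorem for the integrated extreme value index. Einmahl et al. (2016) did so for the integrated scedasis function, and Drees (2023) for the integrated spectral measure. Recently, Li and Peng (2026) constructed uniform bands for a time-varying index, and Peng et al. (2026) used first order orthogonalisation to test parametric models for the conditional index. We know of no minimax theory for integrated tail parameters that covers all $d$ and $\eta$.

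Outside extreme value theory, smooth integral functionals are estimable at the parametric rate for $d\le4\eta$, and not in general beyond (Bickel and Ritov 1988; Birgé and Massart 1995). Here the boundary is $d=(4+2/\rho)\eta$, for the following reason. A fluctuation of size $\delta$ in the tail parameters can occur on cubes of side $\delta^{1/\eta}$, and it is already visible at the tail probability $\delta^{1/\rho}$. Its nonlinear contribution to the integral is only $\delta^2$. The quadratic terms can therefore be estimated at a much lower threshold than the linear term, where there are many more data.

The correction of a preliminary fit by $U$-statistics, with a hyperbolic truncation of the higher order terms, comes from Kerkyacharian and Picard (1996) and Robins et al. (2008); see also Bonhomme et al. (2024). The use of approximations at several levels of accuracy recalls Giles (2008). Our addition is to let the threshold change with the level. Different thresholds estimate different nonlinear functions of the parameters, and a recursion is needed to combine them.

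Section 2 contains the estimator and its limit theory, and Section 3 the lower bounds. Section 4 lists what remains open. The proofs are in Section 5.

## 2 Estimator and asymptotic properties

Let $Y^{(1)},Y^{(2)}$ be positive, and let $X$ have a density $f$ on $[0,1]^d$. We fix $\rho,\eta>0$, $0<\bar\gamma<1/2$, $\bar\gamma<\beta\le1$ and $M>1$.

**Assumption $(\mathcal D)$** *For $j=1,2$ and all $x$, the function $\overline F_j(\cdot|x)$ is continuous and*
$$\Big|\frac{\overline F_j(y|x)}{A_j(x)y^{-1/\gamma_j(x)}}-1\Big|\le My^{-\rho/\gamma_j(x)},\qquad y\ge1 .$$

Let $R_t(y_1,y_2|x)=t\,\mathbb P\big(\overline F_1(Y^{(1)}|x)\le y_1/t,\ \overline F_2(Y^{(2)}|x)\le y_2/t\,\big|\,X=x\big)$.

**Assumption $(\mathcal S)$** *For all $x$ there is a function $R(\cdot,1|x)$ such that*
$$|R_t(y,1|x)-R(y,1|x)|\le Mt^{-\rho}(y^\beta\wedge1),\qquad t\ge1,\ y>0 .$$

For $s=1,2$, put $c_s(x)=\int_0^\infty R\big(v^{-1/(s\gamma_1(x))},1\,|\,x\big)\,dv$.

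**Assumption $(\mathcal H)$** *The components of $\vartheta=(f,A_1,\gamma_1,A_2,\gamma_2,c_1)$ take values in $[1/M,M]$, and $\gamma_1\le\bar\gamma$. Their derivatives up to order $\lceil\eta\rceil-1$ are bounded by $M$, and those of that order are Hölder with exponent $\eta-\lceil\eta\rceil+1$ and constant $M$.*

Let $\mathcal P$ be the class of distributions satisfying these assumptions. It is a version of the model of Goegebeur et al. (2021) with uniform constants. We require no smoothness in $x$ of the second order terms, and of the tail copula $R$ only through $c_1$. The lower bound on $c_1$ expresses conditional asymptotic dependence. Throughout, for a fixed $N\ge1$,
$$n^{-N}\le p\le n^{-1/(2\rho+1)} .\tag{2.1}$$
This range contains intermediate levels as well as levels far outside the data.

For thresholds $u=(u_1,u_2)$, consider the statistic
$$S(u)=\Big(1,\ \mathbb 1_{\{Y^{(1)}>u_1\}},\ \ln_+\tfrac{Y^{(1)}}{u_1},\ \mathbb 1_{\{Y^{(2)}>u_2\}},\ \ln_+\tfrac{Y^{(2)}}{u_2},\ Y^{(1)}\mathbb 1_{\{Y^{(2)}>u_2\}}\Big).$$
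With $q_j=A_ju_j^{-1/\gamma_j}$, Lemma 5.1 shows that $f(x)\mathbb E[S(u)|X=x]$ is close to
$$\mu(\vartheta;u)=f\cdot\big(1,\ q_1,\ \gamma_1q_1,\ q_2,\ \gamma_2q_2,\ c_1A_1^{\gamma_1}q_2^{1-\gamma_1}\big).$$
This map is inverted by
$$f=\mu_1,\quad\gamma_j=\frac{\mu_{2j+1}}{\mu_{2j}},\quad A_j=\frac{\mu_{2j}}{\mu_1}u_j^{1/\gamma_j},\quad c_1=\frac{\mu_6}{\mu_4}\Big(\frac{\mu_4}{\mu_1A_1}\Big)^{\gamma_1}.\tag{2.2}$$
By the same lemma, $\ln\theta_p$ is close to
$$\ell(\vartheta)=\ln c_1+\gamma_1\ln\frac{A_1}p=\ln\frac{\mu_6}{\mu_4}+\frac{\mu_3}{\mu_2}\ln\frac{\mu_4}{p\mu_1}.\tag{2.3}$$

We observe independent copies $Z_1,\dots,Z_n$ of $Z=(Y^{(1)},Y^{(2)},X)$, and an auxiliary sample of $\lceil\sqrt n\rceil$ further copies. Choose $k=n^\alpha$ and an integer $L\ge2$, and put
$$z=k^{-1/(2L)},\qquad a=1\vee\eta .$$
For $0\le l<L$, let $h_l$ be the largest power of $2$ not exceeding $z^{(l+a)/\eta}$. The dyadic cubes of side $h_l$ are called $l$-cubes. The estimator is built in four steps.

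*Step 1: a rough fit.* Let $u_0=(z^{-M/\rho},z^{-M/\rho})$. On each $0$-cube $B$, average $h_0^{-d}\mathbb 1_{\{X\in B\}}S(u_0)$ over the auxiliary sample. Apply (2.2) and project on $[1/M,M]^6$, using any fixed value of this set if (2.2) is undefined. This gives a function $\hat\vartheta(x)$ that is constant on $0$-cubes.

*Step 2: the thresholds.* Put
$$p_l=z^{(l+1)/\rho}\quad(1\le l<L),\qquad p_L=k/n,\qquad u_l(x)=\big((\hat A_j(x)/p_l)^{\hat\gamma_j(x)}\big)_{j=1,2}.$$
With division taken by components, define $V_l(Z)=S(u_l(X))/\mu(\hat\vartheta(X);u_l(X))$. Suppressing $x$, define for $v\in\mathbb R^6$ near $0$
$$\Psi_l(v)=\frac{\mu(\hat\vartheta+v;u_l)}{\mu(\hat\vartheta;u_l)}-\mathbf 1,\qquad\Phi(v)=\ell(\hat\vartheta+v).$$

*Step 3: a polynomial.* For a smooth function $G$ and vectors $\Delta_1,\dots,\Delta_l$, let
$$T_lG=G(0)+\sum_{m\ge1}\frac1{m!}\sum_{i_1+\dots+i_m\le l}D^mG(0)[\Delta_{i_1},\dots,\Delta_{i_m}].$$
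Given $e_1,\dots,e_L\in\mathbb R^6$, define $\Delta_1,\dots,\Delta_L$ successively by
$$T_l\Psi_l=e_l,\qquad l=1,\dots,L.\tag{2.4}$$
The vector $\Delta_l$ enters the $l$-th equation only through $D\Psi_l(0)\Delta_l$, and $D\Psi_l(0)$ is invertible by (2.2). Give the coordinates of $e_l$ the weight $l$, and add weights in products. By induction, $\Delta_l$ is a polynomial in $e_1,\dots,e_l$ without constant term, whose monomials have weight at most $l$.

Let $\mathcal L(e)=T_L\Phi$ and $b^\top=D\Phi(0)D\Psi_L(0)^{-1}$. The terms linear in the $\Delta_i$ cancel in $T_L\Phi-b^\top T_L\Psi_L$. Hence
$$\mathcal L(e)=\ell(\hat\vartheta)+b^\top e_L+Q(e_1,\dots,e_{L-1}),\tag{2.5}$$
where every monomial of $Q$ has degree at least $2$ and weight at most $L$. Differentiating (2.3) with respect to $\ln\mu$ gives
$$b=\big(-\hat\gamma_1,\ -\hat\gamma_1\Lambda,\ \hat\gamma_1\Lambda,\ \hat\gamma_1-1,\ 0,\ 1\big),\qquad\Lambda=\ln\frac k{np}.$$
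Note that $b^\top\mathbf 1=0$.

*Step 4: the estimator.* For $1\le l<L$, let $K_l(x,x')$ be the kernel of the $L^2$ projection on the functions that are polynomials of degree less than $\lceil\eta\rceil$ on each $l$-cube. It vanishes unless $x$ and $x'$ lie in the same $l$-cube, and $|K_l|\le Ch_l^{-d}$. Put $\psi_l(x,Z)=K_l(x,X)V_l(Z)-\mathbf 1$. Let $\hat Q(x)$ be obtained from $Q$ by replacing each monomial $\prod_{i=1}^me_{l_i}^{(s_i)}$ by
$$\frac{(n-m)!}n!\ \sum_{j_1,\dots,j_m\ \mathrm{distinct}}\ \prod_{i=1}^m\psi_{l_i}^{(s_i)}(x,Z_{j_i}),$$
that is, by the average of the product over all $m$-tuples of distinct observations. Superscripts denote coordinates. With $\zeta_i=b(X_i)^\top V_L(Z_i)$, we estimate $I_p[w]=\int w\ln\theta_p$, for a bounded function $w$, by
$$\hat I_n[w]=\int w(x)\big\{\ell(\hat\vartheta(x))+\hat Q(x)\big\}dx+\frac1n\sum_{i=1}^nw(X_i)\zeta_i .$$
We write $\hat I_n(x)$ when $w=\mathbb 1_{[0,x]}$, and we put $\lambda_n=1+|\Lambda|$.

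**Theorem 2.1.** *Assume (2.1), and let $k=n^\alpha$ with $0<\alpha\le2r_0$ and $\alpha<2r_1$. There is $L_0=L_0(d,\eta,\rho,M,\alpha)$ such that the following holds for each fixed $L\ge L_0$.*

*(i) Uniformly over $\mathcal P$,*
$$\sup_{x\in[0,1]^d}|\hat I_n(x)-I_p(x)|=O_{\mathbb P}(\lambda_n/\sqrt k).$$

*(ii) Suppose also that $\alpha<2r_0$, and that either $p=k/n$ or $np/k\to0$. Then, for each distribution in $\mathcal P$,*
$$\frac{\sqrt k}{\lambda_n}\big(\hat I_n(x)-I_p(x)\big)\rightsquigarrow\int_{[0,x]}\sigma\,dW\qquad\text{in }\ell^\infty([0,1]^d),$$
*where $W$ is a Brownian sheet and*
$$\sigma^2=\frac1f\Big(\gamma_1^2-1+\frac{c_2}{c_1^2}\Big)\quad\text{if }p=\frac kn,\qquad\sigma^2=\frac{\gamma_1^2}f\quad\text{if }\frac{np}k\to0 .$$
*Moreover, $\sqrt k\,\lambda_n^{-1}(\hat I_n[w]-I_p[w])\rightsquigarrow N(0,\int w^2\sigma^2)$ for each bounded measurable $w$.*

For $p=k/n$, the function $\sigma^2$ is the pointwise variance (2.5) of Goegebeur et al. (2021), without the kernel constant. The last assertion covers, for instance, the coefficients of the best linear approximation of $\ln\theta_p$, with no assumption that $\ln\theta_p$ is linear.

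The variance need not be estimated separately. Let $G_1,\dots,G_n$ be independent standard normal variables, independent of the data. For $\tau\in(0,1)$, let $\hat t_\tau$ be the $(1-\tau)$-quantile, given the data, of $\sup_x|n^{-1}\sum_iG_i\zeta_i\mathbb 1_{\{X_i\le x\}}|$.

**Theorem 2.2.** *Under the conditions of Theorem 2.1(ii),*
$$\sup_{\mathbb P\in\mathcal P}\Big|\mathbb P\Big(\sup_x|\hat I_n(x)-I_p(x)|\le\hat t_\tau\Big)-(1-\tau)\Big|\to0 .$$

For example, one may reject the hypothesis that $\theta_p$ is constant when the band contains no multiple of $x_1\cdots x_d$. This test has asymptotic level at most $\tau$.

The proofs use only the smoothness of $\ell$, the size of $b$ and the identity $b^\top\mathbf 1=0$, apart from the computation of the variance. They therefore apply with $\gamma_1$ in place of $\ell$. In that case $b=(0,-\hat\gamma_1,\hat\gamma_1,0,0,0)$, $\lambda_n$ is replaced by $1$, and $\sigma^2=\gamma_1^2/f$. Taking $Y^{(1)}=Y^{(2)}$ equal to a small power of a single response gives a limit theorem for the integrated extreme value index with random covariates in any dimension.

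## 3 Optimality of the estimator

In this section $M$ is larger than a constant depending on $d,\eta,\rho,\bar\gamma$. Estimators may use up to $2n$ observations. We write $I_p=I_p(1,\dots,1)$ and $\lambda_n^*=1+\ln(n^{-1/(2\rho+1)}/p)$.

**Theorem 3.1.** *Assume (2.1). There is $\kappa>0$ such that, for all large $n$,*
$$\inf_{\tilde I}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb P\Big(|\tilde I-I_p|\ge\kappa\max\{\lambda_n^*n^{-r_0},\,n^{-r_1}\}\Big)\ge\frac14 .$$
*The bound with $n^{-r_1}$ holds even if $X$ is known to be uniform and both conditional margins are known Pareto distributions.*

Call a sequence $a_n$ *attainable* if some estimator of the function $I_p(\cdot)$ has supremum error $O_{\mathbb P}(a_n)$ uniformly over $\mathcal P$. We have $r_1>r_0$ exactly when $d/\eta<4+2/\rho$. Taking $\alpha=2r_0$ in Theorem 2.1(i) in that case, and $\alpha$ close to $2r_1$ otherwise, we obtain the following.

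**Corollary 3.1.** *Assume (2.1).*

*(i) If $d/\eta<4+2/\rho$, then $\lambda_n^*n^{-r_0}$ is attainable, and no sequence of smaller order is.*

*(ii) If $d/\eta\ge4+2/\rho$, then $n^{-r_1+\varepsilon}$ is attainable for every $\varepsilon>0$, and no sequence $o(n^{-r_1})$ is.*

In particular, the rate $\lambda_n/\sqrt k$ is attainable for $\alpha<2r$ and not for $\alpha>2r$.

As an illustration, the flood data of Goegebeur et al. (2021) have $d=3$. With $\eta=\rho=1$, balancing the bias and variance of a kernel estimator at one point gives $n^{-1/6}$, up to logarithms. Integrals over rectangles are estimated at the rate $\lambda_n^*n^{-1/3}$, and this remains so up to $d=5$.

The next result shows that thresholds lower than the usual one cannot be avoided. In the *exceedance experiment*, all $X_i$ are observed, but $(Y_i^{(1)},Y_i^{(2)})$ is revealed only if $\min_j\overline F_j(Y_i^{(j)}|X_i)\le k/n$.

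**Theorem 3.2.** *Assume (2.1), and let $k=n^\alpha$ with $0<\alpha\le2r_0$. There is $\kappa>0$ such that, for all large $n$, every estimator $\tilde I$ in the exceedance experiment satisfies*
$$\sup_{\mathbb P\in\mathcal P}\mathbb P\big(|\tilde I-I_p|\ge\kappa k^{-4\eta/(4\eta+d)}\big)\ge\frac14 .$$

If $d>4\eta$, this bound is polynomially larger than $\lambda_n/\sqrt k$. Yet Theorem 2.1 attains $\lambda_n/\sqrt k$ whenever $\alpha<2r$, and its limit comes entirely from the exceedances at the level $k/n$. The remaining responses add nothing to the asymptotic variance, but they are needed to remove the bias.

## 4 Closing remarks

The following points are not settled here.

- For $d/\eta\ge4+2/\rho$ we have determined the exponent, but a factor $n^\varepsilon$ separates the two bounds.
- The estimator uses $\eta$, $\rho$ and $M$. Conservative values give valid bands, but we have not studied adaptation.
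- All components of $\vartheta$ share one Hölder exponent. Unequal exponents, or smoothness in $x$ of the remainder in $(\mathcal S)$, may move the boundary.
- The value of $L_0$ given by the proof is large, and we have not examined finite samples.

## 5 Appendix

Constants $C$ depend only on the fixed parameters, including $N$, $\alpha$ and $L$. We write $a_n\lesssim b_n$ if $|a_n|\le C(\ln n)^Cb_n$. Since $z$ is a negative power of $n$, the relation $a_n\lesssim z$ implies $a_n\to0$. All bounds hold for large $n$, uniformly in $x$ and over $\mathcal P$. Put
$$\nu_1=\frac{M^2}\rho+\frac{2ad}\eta+2,\qquad\nu_2=\frac{ad}\eta+\frac1\rho .$$
We take for $L_0$ the smallest integer $L\ge\nu_1$ such that
$$\alpha\Big(\frac1{r_1}+\frac{\nu_2+1}L\Big)\le2 .\tag{5.1}$$
It exists because $\alpha<2r_1$. Note also that $\alpha\le2r_0$ and (2.1) give
$$(k/n)^\rho\le k^{-1/2},\qquad p^\rho\le n^{-r_0}\le k^{-1/2}.\tag{5.2}$$

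**Lemma 5.1.** *As $t\to\infty$, we have $\theta_{1/t}=c_1(A_1t)^{\gamma_1}(1+O(t^{-\rho}))$. As $u_1,u_2\to\infty$, for $i=1,\dots,6$ and fixed $s\in[2,1/\bar\gamma)$,*
$$f(x)\,\mathbb E[S_i(u)|X=x]=\mu_i\,\big(1+O(q_1^\rho+q_2^\rho)\big),\qquad\mathbb E[S_i(u)^s|X=x]\le C\mu_i^s(q_1\wedge q_2)^{1-s},$$
*where $\mu=\mu(\vartheta(x);u)$.*

**Lemma 5.2.** *There are events $\Omega_n$, determined by the auxiliary sample, such that $\inf_{\mathcal P}\mathbb P(\Omega_n)\to1$ and $\sup_x|\hat\vartheta(x)-\vartheta(x)|\lesssim z$ on $\Omega_n$.*

In the proofs of the upper bounds we condition on an arbitrary auxiliary sample in $\Omega_n$. Statements that hold for every sequence of such samples also hold unconditionally. Put $\epsilon(x)=\vartheta(x)-\hat\vartheta(x)$ and $g_l(x)=f(x)\mathbb E[V_l|X=x]$. From now on,
$$e_l(x)=\mathbb E\psi_l(x,Z)=\int K_l(x,x')g_l(x')\,dx'-\mathbf 1\quad(l<L),\qquad e_L(x)=g_L(x)-\mathbf 1 .$$

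**Lemma 5.3.** *(a) On $\{|v|\le\sqrt z\}$, the derivatives of any fixed order of $\Phi$ and $\Psi_l$ are $\lesssim1$. So are the entries of $D\Psi_l(0)^{-1}$ and the coefficients of $Q$.*

*(b) For fixed $s\in[2,1/\bar\gamma)$, we have $\mathbb E[|V_l|^s|X]\le Cp_l^{1-s}$.*

*(c) For $l<L$, we have $e_l\lesssim z$ and $e_l-\Psi_l(\epsilon)\lesssim z^{l+1}$. Moreover, $|e_L-\Psi_L(\epsilon)|\le C(k/n)^\rho$.*

These lemmas are proved in Section 5.6.

### 5.1 The bias

**Proposition 5.1.** *Uniformly in $x$,*
$$|\mathcal L(e(x))-\ln\theta_p(x)|\le C\big\{\lambda_n(k/n)^\rho+p^\rho\big\}+o(k^{-1/2}).$$

*Proof.* Suppose that $\Delta_i\lesssim z^i$ for $i\le l$, and let $G$ be $\Phi$ or $\Psi_l$. Expand $G(\Delta_1+\dots+\Delta_l)$ at $0$ to order $l$. By Lemma 5.3(a), the remainder is $\lesssim z^{l+1}$, and so is each term with $i_1+\dots+i_m>l$. Hence
$$G(\Delta_1+\dots+\Delta_l)-T_lG\lesssim z^{l+1}.\tag{5.3}$$

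Let $e^*$ be $e(x)$ with $e_L$ replaced by $\Psi_L(\epsilon)$. Then $e_l^*-\Psi_l(\epsilon)\lesssim z^{l+1}$ for all $l\le L$. Let the $\Delta_l$ solve (2.4) for $e^*$. We show by induction that
$$\Delta_l\lesssim z^l,\qquad\epsilon-(\Delta_1+\dots+\Delta_l)\lesssim z^{l+1}.\tag{5.4}$$

Put $\Delta_l^*=\epsilon-\sum_{i<l}\Delta_i$. Then $\Delta_l^*\lesssim z^l$, by Lemma 5.2 if $l=1$ and by the induction hypothesis otherwise. By (5.3), the value of $T_l\Psi_l$ at $(\Delta_1,\dots,\Delta_{l-1},\Delta_l^*)$ differs from $\Psi_l(\epsilon)$, and so from $e_l^*$, by a term $\lesssim z^{l+1}$. Its value at $(\Delta_1,\dots,\Delta_l)$ is $e_l^*$. Subtracting gives $D\Psi_l(0)(\Delta_l-\Delta_l^*)\lesssim z^{l+1}$. Hence $\Delta_l-\Delta_l^*\lesssim z^{l+1}$, which proves (5.4).

Now (5.3) and (5.4) give $\mathcal L(e^*)-\ell(\vartheta(x))\lesssim z^{L+1}=zk^{-1/2}$. By (2.5) and Lemma 5.3(c),
$$|\mathcal L(e)-\mathcal L(e^*)|=|b^\top(e_L-\Psi_L(\epsilon))|\le C\lambda_n(k/n)^\rho .$$
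Finally, $\ell(\vartheta(x))=\ln\theta_p(x)+O(p^\rho)$ by Lemma 5.1. ∎

### 5.2 The higher order terms

Put $\mathcal R(x)=\hat Q(x)-Q(e_1(x),\dots,e_{L-1}(x))$.

**Proposition 5.2.** *For every bounded $w$,*
$$\mathbb E\Big(\int w\mathcal R\Big)^2\lesssim\frac{z^2}k\int w^2 .\tag{5.5}$$
*Moreover, $\mathbb E\sup_x\big(\int_{[0,x]}\mathcal R\big)^2\lesssim z^2/k$.*

*Proof.* The polynomial $Q$ has a bounded number of monomials, with coefficients $\lesssim1$. It is therefore enough to treat one of them. Let its factors have levels $l_1,\dots,l_m$, so that $m\ge2$, $l_i<L$ and $\sum_il_i\le L$. We suppress the coordinate superscripts.

Write $\psi_{l_i}=e_{l_i}+\xi_i$, with $\xi_i(x,Z)$ centred, and expand the product. The error becomes a sum, over the nonempty sets $J\subset\{1,\dots,m\}$, of the terms
$$U_J(x)\prod_{i\notin J}e_{l_i}(x).$$
Here $U_J(x)$ is the average of $\prod_{i\in J}\xi_i(x,\cdot)$ over the tuples of $j=|J|$ distinct observations.

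For a bounded function $w$, the statistic $\int wU_J$ is completely degenerate. Two of its summands are thus orthogonal unless they involve the same set of observations. Also, centring in each variable is a contraction in $L^2$. Therefore
$$\begin{aligned}\mathbb E\Big(\int wU_J\Big)^2&\le\frac C{n^j}\,\mathbb E\Big(\int w(x)\prod_{i\in J}K_{l_i}(x,X_i)V_{l_i}(Z_i)\,dx\Big)^2\\&=\frac C{n^j}\iint w(x)w(x')\prod_{i\in J}\mathbb E\big[K_{l_i}(x,X)K_{l_i}(x',X)V_{l_i}^2\big]\,dx\,dx' .\end{aligned}$$
By Lemma 5.3(b), the $i$-th expectation is at most $C/(h_{l_i}^dp_{l_i})$ in absolute value. It vanishes unless $x$ and $x'$ lie in the same $l_i$-cube. With $l_*=\max_{i\in J}l_i$, the Cauchy–Schwarz inequality on each $l_*$-cube gives
$$\mathbb E\Big(\int wU_J\Big)^2\le Cv_J\int w^2,\qquad v_J=n^{-j}h_{l_*}^d\prod_{i\in J}\frac1{h_{l_i}^dp_{l_i}} .$$

*The case $j=1$.* We have $p_{l_*}\ge z^{L/\rho}=k^{-1/(2\rho)}\ge k/n$ by (5.2), so $v_J\le1/k$. As $m\ge2$, there is at least one further factor $e_{l_i}\lesssim z$. Absorbing the further factors in $w$ gives the bound (5.5) for this term.

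*The case $j\ge2$.* We have $\sum_{i\in J}l_i\le L$ and $\sum_{i\in J}l_i-l_*\le L(1-1/j)$. Since $z^{-L}=\sqrt k$, it follows that
$$v_J\le\frac Ck\Big(n^{-1}z^{-\nu_2}k^{\omega_j/2}\Big)^j,\qquad\omega_j=\frac{2+1/\rho}j+\frac d\eta\cdot\frac{j-1}{j^2}.$$
For $j\ge2$ we have $\omega_j\le\omega_2=1/r_1$. By (5.1), the expression in brackets is at most $z$. Hence $v_J\le Cz^2/k$, and (5.5) is proved.

For the supremum, put $h=h_{L-1}$. The function $\mathcal R$ is a polynomial of bounded degree on each cube of side $h$. Summing (5.5) over an orthonormal basis of these functions gives $\mathbb E\|\mathcal R\|_2^2\lesssim h^{-d}z^2/k$. Let $2^{-m_n}=h^d$, so that $m_n=O(\ln n)$. Rounding $x$ to the grid of mesh $2^{-m_n}$ changes $\int_{[0,x]}\mathcal R$ by at most $(dh^d)^{1/2}\|\mathcal R\|_2$. The second moment of this bound is $\lesssim z^2/k$.

For a grid point $x$, the set $[0,x]$ is, up to a null set, a disjoint union of products of dyadic intervals. There are $(m_n+1)^d$ possible shapes of such boxes, and at most one box of each shape is needed. The maximum over the grid of $(\int_{[0,x]}\mathcal R)^2$ is thus at most $(m_n+1)^d\sum_B(\int_B\mathcal R)^2$, the sum running over all boxes of these shapes. The boxes of one shape partition the cube. By (5.5), the expectation is $\lesssim(m_n+1)^{2d}z^2/k$. ∎

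### 5.3 Proof of Theorem 2.1

As $b^\top\mathbf 1=0$, we have $\mathbb E[w(X)\zeta_1]=\int w\,b^\top e_L$. Put $\xi_{ni}=\sqrt k\,\zeta_i/(n\lambda_n)$. By (2.5),
$$\frac{\sqrt k}{\lambda_n}\big(\hat I_n[w]-I_p[w]\big)=\sum_{i=1}^n\big\{w(X_i)\xi_{ni}-\mathbb E[w(X_i)\xi_{ni}]\big\}+\frac{\sqrt k}{\lambda_n}\int w\big\{\mathcal R+\mathcal L(e)-\ln\theta_p\big\}.$$
By Propositions 5.1 and 5.2 and by (5.2), the last term is $O_{\mathbb P}(1)$, uniformly over the rectangles $[0,x]$. It is $o_{\mathbb P}(1)$ if $\alpha<2r_0$. The same holds for a fixed bounded $w$.

Since $|b|\le C\lambda_n$, Lemma 5.3(b) gives, for fixed $s\in[2,1/\bar\gamma)$,
$$n\,\mathbb E\big[|\xi_{n1}|^s\,\big|\,X_1\big]\le Ck^{1-s/2}.\tag{5.6}$$

The rectangles form a VC class. For such a class, multiplied by a fixed function, the expected supremum of the empirical process is at most a constant times the $L^2$ norm of the envelope (van der Vaart and Wellner 1996, Theorem 2.14.1). Together with (5.6) for $s=2$, this proves (i).

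For (ii) we use Theorem 2.11.1 of van der Vaart and Wellner (1996). It states that a centred sum of independent processes is asymptotically equicontinuous under three conditions, and converges weakly if in addition the covariances converge. We check the conditions for the processes $\xi_{ni}\mathbb 1_{\{X_i\le x\}}$.

- The Lindeberg condition for the envelopes follows from (5.6) with $s>2$.
- The summed second moments of the increments must be uniformly small for close indices. By (5.6) they are at most $C\|x-x'\|_1$.
- The entropy integral over $[0,\delta_n]$ must tend to $0$ in probability whenever $\delta_n\downarrow0$. The relevant random semimetric is the $L^2$ distance between rectangles under $\sum_i\xi_{ni}^2\delta_{X_i}$. This measure has mass $O_{\mathbb P}(1)$, so the VC property gives the condition.

It remains to compute the covariances. Put $\sigma_n^2(x)=nf(x)\mathbb E[\xi_{n1}^2|X_1=x]$, which is bounded by (5.6). Since $|\mathbb E[\zeta_1|X_1]|\le C\lambda_n$, the covariance at $(x,x')$ is $\int_{[0,x\wedge x']}\sigma_n^2+O(k/n)$. Write $(u_1,u_2)=u_L(X)$ and $\hat\theta=\hat c_1(\hat A_1n/k)^{\hat\gamma_1}$. Then
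$$\zeta=\frac n{k\hat f}\Big\{\Big(\frac{Y^{(1)}}{\hat\theta}-1+\hat\gamma_1\Big)\mathbb 1_{\{Y^{(2)}>u_2\}}+\Lambda\Big(\ln\frac{Y^{(1)}}{u_1}-\hat\gamma_1\Big)\mathbb 1_{\{Y^{(1)}>u_1\}}-\hat\gamma_1\frac kn\Big\}.$$
Given $X=x$, both exceedance probabilities are $(k/n)(1+o(1))$.

If $np/k\to0$, the term with $\Lambda$ dominates. By $(\mathcal D)$, the first two moments of $\ln(Y^{(1)}/u_1)$, given an exceedance, tend to $\gamma_1$ and $2\gamma_1^2$. Hence $\sigma_n^2\to\gamma_1^2/f$ uniformly.

If $p=k/n$, then $\Lambda=0$. Put $t=1/\overline F_2(u_2|x)$. Given $Y^{(2)}>u_2$, the mean of $Y^{(1)}/\hat\theta$ tends to $1$ uniformly, by Lemma 5.1. The second moment of $Y^{(1)}/(A_1t)^{\gamma_1}$ is
$$\int_0^\infty R_t\big(t\overline F_1((A_1t)^{\gamma_1}\sqrt v\,|x),1\,|\,x\big)\,dv .$$
The integrand tends to $R(v^{-1/(2\gamma_1)},1|x)$ and is at most $C(1\wedge v^{-1/(2\gamma_1)})$. The integral therefore tends to $c_2(x)$, and
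$$f\sigma_n^2\to\frac{c_2}{c_1^2}-2(1-\gamma_1)+(1-\gamma_1)^2=\gamma_1^2-1+\frac{c_2}{c_1^2}$$
at each $x$. Bounded convergence gives the stated covariance. For fixed $w$, the result follows from (5.6) and Lyapunov's theorem. ∎

### 5.4 Proof of Theorem 2.2

Take any sequence of distributions in $\mathcal P$. The functions $\sigma_n^2$ are bounded above, and they satisfy $\sigma_n^2\ge\gamma_1^2/f-o(1)$ uniformly. For $np/k\to0$ this was shown above. For $p=k/n$ it follows from Jensen's inequality, given $Y^{(2)}>u_2$. Every subsequence thus has a further subsequence along which $\sigma_n^2$ converges weak-$*$ in $L^\infty$ to a function $\sigma^2$ bounded away from $0$. Along it, the proof of Theorem 2.1 gives convergence of the normalised error to $\mathbb W(x)=\int_{[0,x]}\sigma\,dW$.

The three conditions checked above also hold for $G_i\xi_{ni}\mathbb 1_{\{X_i\le x\}}$. The sum of these processes is therefore asymptotically equicontinuous. By Markov's inequality, this also holds conditionally on the data, in probability. Given the data, the sum is centred Gaussian with covariance $\sum_i\xi_{ni}^2\mathbb 1_{\{X_i\le x\wedge x'\}}$. By (5.6) with $s>2$ and the weak law of large numbers, this covariance tends in probability to that of $\mathbb W$.

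Hence the conditional law of the supremum tends weakly, in probability, to the law of $\|\mathbb W\|_\infty$. The distribution function of $\|\mathbb W\|_\infty$ is positive and log-concave on $(0,\infty)$, and there is no atom at $0$, so it is continuous. The coverage probability therefore tends to $1-\tau$ along the subsequence. This proves the theorem. ∎

### 5.5 Proofs of Theorems 3.1 and 3.2

We use Le Cam's two-point argument. Suppose that the sample distribution under $\mathbb P_0$ is within total variation distance $1/2$ of a mixture of sample distributions, under all of which $I_p$ differs by at least $2\delta$ from its value under $\mathbb P_0$. Then any estimator has error at least $\delta$ with probability at least $1/4$ under one of these distributions. Below, $X$ is uniform and $\gamma=\bar\gamma$.

*A family of copulas.* For $0<\pi\le1$, define a signed measure on $[0,1]^2$ by
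$$\Gamma_\pi=\int_0^{\pi/2}\big(\delta_{(2s,s)}+\delta_{(s,2s)}-\delta_{(s,s)}-\delta_{(2s,2s)}\big)\,ds .$$
Its margins vanish, and
$$\Gamma_\pi([0,v_1]\times[0,v_2])=-\Big(v_1\wedge v_2\wedge\frac\pi2-\frac{v_1\vee v_2}2\Big)_+ .\tag{5.7}$$
Let $\mathsf C_0$ be the uniform distribution on the diagonal plus $\Gamma_1/3$. This is a copula, with density $1/2$ on the lower half of the diagonal and $5/6$ on the upper half.

For $\pi\le1/2$ and $|\omega|\le1/3$, put $\mathsf C_\omega=\mathsf C_0+\omega\Gamma_\pi$. It has density $1+\omega\varphi$ with respect to $\mathsf C_0$, where $|\varphi|\le3$ and $\varphi=0$ outside $[0,\pi]^2$. So $\mathsf C_\omega$ is a copula, $\mathbb E_0\varphi=0$ and $\mathbb E_0\varphi^2\le9\pi$.

Let $(U_1,U_2)$ have law $\mathsf C_\omega$, and put $Y^{(j)}=U_j^{-\gamma}$. The margins are exactly Pareto. With $H(y)=(y\wedge1-(y\vee1)/2)_+$, formula (5.7) gives
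$$R(y,1)=y\wedge1-(\tfrac13+\omega)H(y),\qquad|R_t(y,1)-R(y,1)|\le(y\wedge1)\big(\mathbb 1_{\{t<2\}}+|\omega|\mathbb 1_{\{t<2/\pi\}}\big).$$
Thus $(\mathcal S)$ holds with constant $2^{\rho+1}$ whenever $|\omega|\le\pi^\rho$. Moreover, $c_1=\bar c\,(1-\kappa_0\omega)$, where $\bar c,\kappa_0>0$ depend only on $\gamma$. For $p\le\pi/2$ we have exactly $\theta_p=c_1p^{-\gamma}$.

*The bound $n^{-r_1}$.* We use random signs, as in Ingster (1987). For $\varepsilon\to0$, put $\pi=\varepsilon^{1/\rho}$ and $h=1/\lfloor\varepsilon^{-1/\eta}\rfloor$. Fix a smooth function $\phi\ne0$ with compact support in $(0,1)^d$, with $\int\phi=0$ and $|\phi|\le1$. Partition $[0,1]^d$ into cubes of side $h$ with lower corners $x_j$. For signs $\tau_j=\pm1$, let
$$\omega_\tau(x)=\varepsilon\sum_j\tau_j\,\phi\Big(\frac{x-x_j}h\Big).$$
Let $\mathbb P_\tau$ use the copula $\mathsf C_{\omega_\tau(x)}$ given $X=x$, and let $\mathbb P_0$ use $\mathsf C_0$. Since $\varepsilon\le h^\eta$ and $\varepsilon=\pi^\rho$, all these distributions belong to $\mathcal P$.

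Suppose that $p\le\pi/2$. Using $\ln(1-v)\le-v-v^2/4$ for $|v|\le1/2$, we get
$$I_p(\mathbb P_\tau)-I_p(\mathbb P_0)=\int\ln(1-\kappa_0\omega_\tau)\le-\tfrac14\kappa_0^2\|\phi\|_2^2\,\varepsilon^2 .$$
Now let the signs be independent and uniform, and let $\tau'$ be an independent copy of $\tau$. For $n'\le2n$ observations, the $\chi^2$ divergence of the mixture from the null satisfies
$$1+\chi^2=\mathbb E_{\tau,\tau'}\Big(1+\mathbb E_0\varphi^2\cdot\varepsilon^2h^d\|\phi\|_2^2\sum_j\tau_j\tau_j'\Big)^{n'}\le\exp\big\{C(n\,\mathbb E_0\varphi^2)^2\varepsilon^{4+d/\eta}\big\}.\tag{5.8}$$
Here we used $1+v\le e^v$ and $\cosh v\le e^{v^2/2}$.

As $\mathbb E_0\varphi^2\le9\varepsilon^{1/\rho}$, the exponent is at most $Cn^2\varepsilon^{4/r_1}$. Take $\varepsilon=\kappa_1n^{-r_1/2}$ with $\kappa_1$ small. Then $\chi^2\le1$, so the total variation distance is at most $1/2$. The condition $p\le\pi/2$ holds for large $n$, because $p\le n^{-r_0/\rho}$ and $r_1<2r_0$. The separation is of order $\varepsilon^2\asymp n^{-r_1}$, as required.

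*The bound $\lambda_n^*n^{-r_0}$.* This follows the argument of Hall and Welsh (1984). Let $Y^{(1)}=Y^{(2)}$ be independent of $X$, so that $R_t=R$. Put $\pi=n^{-1/(2\rho+1)}$, $\varepsilon=\kappa_1\pi^\rho$ and $\gamma'=\gamma-\varepsilon$. Under the null, the survival function is $y^{-1/\gamma}$. Under the alternative, it is the same up to $\pi^{-\gamma}$, and equals $\pi(y\pi^\gamma)^{-1/\gamma'}$ beyond.

The alternative satisfies $(\mathcal D)$ with index $\gamma'$ and $A_j=\pi^{1-\gamma/\gamma'}\to1$. Indeed, the relative remainder vanishes for $y\ge\pi^{-\gamma}$, and for smaller $y$ it is at most
$$C\varepsilon\ln(\pi^{-\gamma}/y)\le C\varepsilon(\pi^{-\gamma}/y)^{\rho/\gamma'}\le Cy^{-\rho/\gamma'} .$$
The Kullback–Leibler divergence between the samples is at most $Cn\pi\varepsilon^2=C\kappa_1^2$. For small $\kappa_1$, the total variation distance is thus at most $1/2$. As $p\le\pi$, the two values of $\ln\theta_p$ differ by
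$$\varepsilon\ln\frac\pi p+\ln\frac{1-\gamma'}{1-\gamma}\ge\varepsilon\lambda_n^* .$$
This completes the proof of Theorem 3.1.

*Proof of Theorem 3.2.* We use the distributions $\mathbb P_\tau$ again. A response is revealed on the event $E=\{U_1\wedge U_2\le k/n\}$, which has probability at most $2k/n$. The likelihood ratio of one observation becomes $1+\omega_\tau(X)\tilde\varphi$, where $\tilde\varphi=\varphi$ on $E$, and $\tilde\varphi=-\mathbb E_0[\varphi\mathbb 1_E]/\mathbb P_0(E^c)$ otherwise. Hence $\mathbb E_0\tilde\varphi=0$ and $\mathbb E_0\tilde\varphi^2\le Ck/n$.

The exponent in (5.8) is now at most $Ck^2\varepsilon^{4+d/\eta}$. Take $\varepsilon=\kappa_1k^{-2\eta/(4\eta+d)}$. This is of larger order than $k^{-1/2}\ge p^\rho$, so $p\le\pi/2$ for large $n$. The separation is of order $\varepsilon^2$, which gives the result. ∎

### 5.6 Proofs of the auxiliary results

**Proof of Lemma 5.1**

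We drop $x$ and write $R(y)=R(y,1)$ and $R_t(y)=R_t(y,1)$. The function $R$ is nondecreasing, $1$-Lipschitz and bounded by $y\wedge1$. It is concave, because stable tail dependence functions are convex (de Haan and Ferreira 2006, Proposition 6.1.21). For $y\ge1$ we have $R_y(y)=1$, so $(\mathcal S)$ gives $1-R(y)\le My^{-\rho}$. By concavity, the slope of $R$ on $[y/2,\infty)$ is then at most $C(1\wedge y^{-1-\rho})$, for every $y>0$.

Put $y=v^{-1/\gamma_1}$ and $\tilde y=t\overline F_1((A_1t)^{\gamma_1}v)$. Then
$$\theta_{1/t}=(A_1t)^{\gamma_1}\int_0^\infty R_t(\tilde y)\,dv .$$
Let $\kappa$ be a small constant.

If $y\le\kappa t$, then $(\mathcal D)$ gives $|\tilde y-y|\le Cy(y/t)^\rho\le y/2$. The slope bound yields $|R(\tilde y)-R(y)|\le Ct^{-\rho}(y\wedge1)$. With $(\mathcal S)$, we get
$$|R_t(\tilde y)-R(y)|\le Ct^{-\rho}(y^\beta\wedge1).$$
If $y>\kappa t$, then $\tilde y\ge\kappa t/2$ by monotonicity. Both $R_t(\tilde y)$ and $R(y)$ then equal $1-O(t^{-\rho})$, so the same bound holds. Since $\beta>\bar\gamma$, integration in $v$ proves the first assertion.

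The expansions for $S_1,\dots,S_5$ and their moment bounds follow from $(\mathcal D)$ and
$$\mathbb E\ln_+^s(Y^{(j)}/u_j)=s\int_0^\infty v^{s-1}\overline F_j(u_je^v)\,dv .$$
For $S_6$, take $1/t=\overline F_2(u_2)=q_2(1+O(q_2^\rho))$. Then $\mathbb ES_6=\theta_{1/t}/t$, which gives the expansion. Moreover,
$$\mathbb P(Y^{(1)}>y,\ Y^{(2)}>u_2)\le C(q_2\wedge y^{-1/\gamma_1}).$$
Hence $\mathbb ES_6^s\le Cq_2^{1-s\gamma_1}\le C\mu_6^sq_2^{1-s}$. ∎

**Proof of Lemma 5.2**

At the thresholds $u_0$ we have $q_j^\rho\le Cz$ and $q_j\ge z^{M^2/\rho}/M$. On a $0$-cube, $\vartheta$ varies by at most $Ch_0^{\eta\wedge1}\le Cz$. By Lemma 5.1, each coordinate of the average in Step 1 therefore has expectation $\mu_i(\vartheta(x);u_0)(1+O(z\ln n))$, for every $x$ in the cube. Its relative variance is at most $Cz^{-M^2/\rho}/(\sqrt n\,h_0^d)$.

Let $\Omega_n$ be the event that all these averages are within a factor $1\pm z$ of their expectations. Chebyshev's inequality and a union bound over the $h_0^{-d}$ cubes give
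$$\mathbb P(\Omega_n^c)\le Cz^{-\nu_1}/\sqrt n\le C\sqrt{k/n}\to0,$$
since $L\ge\nu_1$. The logarithms of the thresholds are $O(\ln n)$, so (2.2) turns relative errors $\lesssim z$ in $\mu$ into errors $\lesssim z$ in $\vartheta$. Projection does not increase these errors. ∎

**Proof of Lemma 5.3**

(a) Each $\ln\mu_i(\vartheta;u)$ is smooth in $\vartheta$ and affine in $(\ln u_1,\ln u_2)$. Its derivatives in $\vartheta$ are thus $O(\ln n)$, and it varies by $o(1)$ on a ball of radius $\sqrt z$. This gives the bounds for $\Psi_l$. Those for $\Phi$ follow from $\ln(1/p)=O(\ln n)$.

The matrix $D\Psi_l(0)^{-1}$ is the derivative of (2.2) with respect to $\ln\mu$, whose entries are $\lesssim1$. The coefficients of $Q$ are fixed polynomials in these quantities.

(b) At $\hat\vartheta$ and $u_l$ we have $q_1=q_2=p_l$. Since $\epsilon\lesssim z$, the true values are $p_l(1+o(1))$, and $\mu_i(\vartheta;u_l)/\mu_i(\hat\vartheta;u_l)\to1$. Now apply Lemma 5.1.

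(c) We have $\Psi_l(\epsilon)\lesssim z$, and Lemma 5.1 gives $g_l=\mathbf 1+\Psi_l(\epsilon)+O(p_l^\rho)$. For $l=L$ this is the claim.

Let $l<L$, so that $p_l^\rho=z^{l+1}$. The functions $\hat\vartheta$ and $u_l$ are constant on each $l$-cube. By (a) and $(\mathcal H)$, the function $x\mapsto\Psi_l(\epsilon(x))$ has Hölder norm of order $\eta$ that is $\lesssim1$ on such a cube. The projection with kernel $K_l$ is bounded in the supremum norm and reproduces polynomials of degree less than $\lceil\eta\rceil$. Hence
$$e_l-\Psi_l(\epsilon)\lesssim h_l^\eta+p_l^\rho\le2z^{l+1},$$
and in particular $e_l\lesssim z$. ∎
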